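\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Fstar}{F^*}
\newcommand{\Split}{\mathsf{Split}}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}

\title{Fully Adaptive Composition for Gaussian Differential\\ Privacy, One Rotation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof that Gaussian differential privacy composes at no extra cost when privacy budgets are chosen adaptively, a theorem of Smith and Thakurta and of Koskela, Tobaben and Honkela. Our simulator holds one Gaussian sample. At each query, a rotation of the plane splits it into two independent samples: one answers the query, and the other is kept for later. The only fact used is that rotations preserve standard Gaussian noise.
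\end{abstract}

A \emph{mechanism} is a randomized map $\calM$ from data sets to an output space $\calR$, which we may take to be $\{0,1\}^*$. It is \emph{$\mu$-Gaussian differentially private} ($\mu$-GDP)~\cite{DRS}, where $\mu\geq 0$, if for any neighboring data sets $D_0,D_1$ there is a randomized map $F$ such that, for both values of $b\in\{0,1\}$,
\begin{equation}\label{eq:gdp}
H\sim\calN(b\mu,1)\quad\Longrightarrow\quad F(H)\sim\calM(D_b).
\end{equation}
The map $F$ may depend on the pair $D_0,D_1$, but not on $b$. This is the form of the definition used by Smith and Thakurta~\cite{ST}, and we prove their theorem directly from it.

The theorem concerns a curator $\calM_0$, who holds a data set $D$, and a possibly randomized analyst. A \emph{query} is a pair $(\calM_i,\mu_i)$ in which $\calM_i$ is $\mu_i$-GDP, and its answer is a fresh draw $a_i\sim\calM_i(D)$. The analyst chooses both parts of each query after seeing the earlier answers. The curator may refuse queries or stop, by a rule that looks at the conversation and not at $D$; such a rule is called a \emph{filter}~\cite{RRUV}. We number only the accepted queries, and we assume no bound on how many there are. The curator is $\mu$-GDP if, for each analyst, the map from $D$ to the analyst's view (its coins and the transcript) is $\mu$-GDP.

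\begin{thm}[\cite{ST,KTH}]\label{thm:main}
Suppose that every sequence of queries $(\calM_1,\mu_1),(\calM_2,\mu_2),\dots$ accepted by $\calM_0$ has
\[\sum_i\mu_i^2\leq\mu_0^2 .\]
Then $\calM_0$ is $\mu_0$-GDP.
\end{thm}

The earlier proofs take two routes. Smith and Thakurta~\cite{ST} build a simulator, as we do. They reduce to Gaussian queries, correct the joint covariance of all the answers with correlated noise, show through nested Cholesky factors that this noise can be sampled online, and then pass from nonadaptive to adaptive analysts. The other route starts from composition with fixed budgets~\cite[Theorem 3.2 and Corollary 3.3]{DRS}. Koskela et al.~\cite[Theorem 11]{KTH} use it to build a supermartingale for the hockey-stick divergence. Tran et al.~\cite[Theorem 3.5]{TKRH} and Regehr et al.~\cite[Theorem 7]{RHL} prove general results, on trade-off functions and privacy loss distributions respectively, that contain Theorem~\ref{thm:main}. At its shortest, this second route is an induction on the unspent budget in which each step invokes the adaptive composition theorem for two mechanisms.

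We also track the unspent budget, but we store it as an actual Gaussian sample. The inductive step then only asserts that two coordinates of a spherical Gaussian are independent. This removes both the matrix analysis of the first route and the composition theorem on which the second rests.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an analyst and neighbors $D_0,D_1$. We construct a map $\Fstar$ that, without knowing $b$, turns $W_0\sim\calN(b\mu_0,1)$ into the analyst's view on $D_b$.

\paragraph{Warm-up: Splitting One Sample.}
Let $0\leq\mu\leq r$ and $s=\sqrt{r^2-\mu^2}$. The vectors $(r,0)$ and $(\mu,s)$ have the same length, so a rotation $R$ of the plane takes the first to the second (if $r=0$, let $R$ be the identity). Define
\[\Split_{r,\mu}(W)=R\,(W,V),\qquad\text{where $V\sim\calN(0,1)$ is drawn afresh.}\]
For $r>0$, this is the pair $\frac1r(\mu W-sV,\ sW+\mu V)$.

\begin{claim}\label{cl:split}
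If $W\sim\calN(br,1)$, then the two coordinates of $\Split_{r,\mu}(W)$ are independent, with distributions $\calN(b\mu,1)$ and $\calN(bs,1)$.
\end{claim}

\begin{proof}
The vector $R\,(W,V)$ is Gaussian with mean $R\,(br,0)=(b\mu,bs)$ and covariance $RR^\top=I$.
\end{proof}

\paragraph{Answering an Adaptive Analyst.}
On input $W_0$, the map $\Fstar$ sets $r_0=\mu_0$ and runs the analyst and the filter. It handles the $i$th accepted query $(\calM_i,\mu_i)$ as follows.
\begin{enumerate}
\item Let $r_i=\sqrt{r_{i-1}^2-\mu_i^2}$, which is real by the hypothesis of the theorem.
\item Let $(H_i,W_i)=\Split_{r_{i-1},\mu_i}(W_{i-1})$.
\item Answer $a_i=F_i(H_i)$, where $F_i$ is the map that \eqref{eq:gdp} provides for this query, run with fresh randomness.\footnote{As in~\cite{ST}, we take $F_i$ to depend measurably on the query. This is automatic when only countably many queries can arise, for example when queries are finite strings, or when the coins of the analyst and filter are fixed (since $\calR$ is countable). A reader who prefers to avoid the convention in other cases can apply the theorem to each value of the coins and average. Indeed, by Blackwell's theorem~\cite[Theorem 2.10]{DRS}, a map as in \eqref{eq:gdp} exists if and only if every $[0,1]$-valued test, with expectation $p_b$ on $D_b$, has $p_1\leq\Phi(\Phi^{-1}(p_0)+\mu)$. Here $\Phi$ is the standard normal distribution function. The bound is concave in $p_0$, so averaging preserves it.}
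\end{enumerate}
Its output is the analyst's view.

Let $\tau_0$ denote the coins of the analyst and the filter, and let $\tau_i=(\tau_0,a_1,\dots,a_i)$. So that $\tau_i$ is defined for all $i$, extend any finite run, real or simulated, by constant mechanisms of budget $0$. Fix $b$ and let $W_0\sim\calN(b\mu_0,1)$. We show by induction on $i$ that
\begin{center}
\emph{$\tau_i$ is distributed as in the real interaction on $D_b$, and given $\tau_i$, we have $W_i\sim\calN(br_i,1)$.}
\end{center}

This holds for $i=0$ because the coins are independent of $W_0$. For $i\geq1$, condition on $\tau_{i-1}$. \emph{This fixes $r_{i-1}$ and the query $(\calM_i,\mu_i)$}, and by induction it leaves $W_{i-1}\sim\calN(br_{i-1},1)$. By Claim~\ref{cl:split}, $H_i\sim\calN(b\mu_i,1)$ and $W_i\sim\calN(br_i,1)$ are then independent. Hence $a_i=F_i(H_i)$ has the distribution $\calM_i(D_b)$ of the real answer, which gives the first assertion. Also, $a_i$ is independent of $W_i$, so conditioning further on $a_i$ does not change the distribution of $W_i$. This gives the second.

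The distribution of $(\tau_0,a_1,a_2,\dots)$ is determined by those of its prefixes $\tau_i$, and the view is a function of this sequence. So $\Fstar$ satisfies \eqref{eq:gdp} with $\mu=\mu_0$.
\end{proof}

\section*{Acknowledgements}

The plan of simulating the interaction online from one Gaussian sample, with answers $F_i(H_i)$, is due to Smith and Thakurta~\cite{ST}. When all $r_i$ are positive, eliminating $W_1,W_2,\dots$ from our recursion recovers their Cholesky formula, up to the sign of the auxiliary noise. The unspent budget appears in~\cite{KTH} and is the \emph{residue} of~\cite{RHL}. Claim~\ref{cl:split} is a classical fact. Statisticians use it under the names data fission~\cite{LDWR} and data thinning~\cite{NDGW}, and the same rotation underlies the formula in~\cite{DRS} for the product of two Gaussian trade-off functions. The contribution of this note is the observation that keeping the leftover sample $W_i$ as the simulator's state makes this fact a complete proof of Theorem~\ref{thm:main}.

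\begin{thebibliography}{NDGW23}

\bibitem[DRS22]{DRS}
Jinshuo Dong, Aaron Roth, and Weijie J. Su.
Gaussian differential privacy.
\emph{Journal of the Royal Statistical Society, Series B}, 84(1):3--37, 2022. Numbering follows arXiv:1905.02383.

\bibitem[KTH23]{KTH}
Antti Koskela, Marlon Tobaben, and Antti Honkela.
Individual privacy accounting with Gaussian differential privacy.
In \emph{ICLR}, 2023. arXiv:2209.15596.

\bibitem[LDWR21]{LDWR}
James Leiner, Boyan Duan, Larry Wasserman, and Aaditya Ramdas.
Data fission: splitting a single data point.
arXiv:2112.11079, 2021.

\bibitem[NDGW23]{NDGW}
Anna Neufeld, Ameer Dharamshi, Lucy L. Gao, and Daniela Witten.
Data thinning for convolution-closed distributions.
arXiv:2301.07276, 2023.

\bibitem[RHL$^+$26]{RHL}
Matthew Regehr, Bingshan Hu, Ethan Leeman, Pasin Manurangsi, Pierre Tholoniat, and Mathias L\'ecuyer.
Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity.
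arXiv:2602.15815, 2026.

\bibitem[RRUV16]{RRUV}
Ryan Rogers, Aaron Roth, Jonathan Ullman, and Salil Vadhan.
Privacy odometers and filters: Pay-as-you-go composition.
In \emph{NIPS}, 2016. arXiv:1605.08294.

\bibitem[ST22]{ST}
Adam Smith and Abhradeep Thakurta.
Fully adaptive composition for Gaussian differential privacy.
arXiv:2210.17520, 2022.

\bibitem[TKRH26]{TKRH}
Long Tran, Antti Koskela, Ossi R\"ais\"a, and Antti Honkela.
$f$-differential privacy filters: Validity and approximate solutions.
arXiv:2602.06756, 2026.

\end{thebibliography}

\end{document}
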